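# LOWER BOUNDS FOR TWO-STOCK UNIVERSAL PORTFOLIOS WITH PRICE-LEVEL SIDE INFORMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan (2004) studied two-stock markets with finitely many price-relative vectors in which the side information always names the better stock. There the ratio of the optimal wealth to the universal wealth has polynomial bounds of arbitrarily small degree, the same for all markets. We show that no strategy has such bounds when the side information compares the ratio of the two prices with a level unknown to the investor. Let $r$ be the rank of the multiplicative group generated by the ratios of the price-relatives. In a regular market with $r\ge3$, the best possible degree is $(r-1)\gamma$ for an explicit $\gamma\in(0,1)$. If the side information may err, the best possible degree in a regular market is $r+1$. Regularity is an arithmetic condition satisfied by almost every market and by every market symmetric in the two stocks. Examples show that the first formula can fail when $r=2$, and that both can fail without regularity.

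*AMS 2020 Subject Classification:* 91G10, 68Q32, 11J20.

*Key words and phrases:* Universal portfolio, two-stock market, side information, lower bounds, Diophantine approximation.

## 1. Introduction and preliminaries

For two stocks and two states of side information, Cover and Ordentlich (1996) proved that the beta-weighted $(1/2,1/2)$ universal portfolio satisfies

$$S_n^*(\mathbf x^n\mid y^n)\le 4(n+1)\,\hat S_n(\mathbf x^n\mid y^n)\tag{1}$$

for all price-relative sequences $\mathbf x^n$ and state sequences $y^n$. Here $S_n^*$ is the largest wealth obtainable with one constant portfolio for each state. Tan (2004) considered markets with $M$ price-relative vectors in which the state is a function of the past and always names the better stock. For the beta-weighted $(\alpha_1,\alpha_2)$ portfolio, the factor in (1) then becomes $O(n^{\alpha_1+\alpha_2})$. This degree can be made arbitrarily small, and it depends neither on $M$ nor on the vectors.

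These bounds presuppose that the investor knows the function that produces the state. We ask how far they extend when one real parameter of that function is unknown. The example of Cover and Ordentlich to which Tan refers compares the running prices of the two stocks. We let this comparison be made at an unknown level. Polynomial bounds survive, but their best degree depends on the arithmetic of the price-relatives.

The closest later work is that of Bhatt, Ryu and Kim (2023), in which the state function is chosen in hindsight from a class such as the thresholds. They assume stationary side information, bound the expected logarithm of the ratio of wealths, and ask what can be done for individual sequences. Our bounds are for individual sequences. We know of no earlier matching lower bounds for this problem.

Consider a market of $M$ vectors $\mathbf a_i=(a_{i1},a_{i2})$ with positive entries. Call $\xi_i=\ln(a_{i1}/a_{i2})$ a *step*. We assume that the steps are distinct and nonzero, and that there are both *up* (positive) and *down* (negative) steps. Put

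$$u=\max_i\xi_i,\qquad -d=\min_i\xi_i,\qquad \rho=\min_i|\xi_i|.$$

The *log-price* after $t$ days is $z_t=\sum_{j\le t}\ln(x_{j1}/x_{j2})$, with $z_0=0$. A *level* $c\in\mathbb R$ defines the side information

$$y_t(c)=1\ \text{ if } z_{t-1}<c,\qquad y_t(c)=2\ \text{ if } z_{t-1}\ge c.$$

We say that $c$ *predicts* $\mathbf x^n$ if the step is up on exactly those days with $y_t(c)=1$. This is Tan's situation, in which $S_n^*=\prod_t\max(x_{t1},x_{t2})$.

A *strategy* chooses each day a portfolio $(\beta,1-\beta)$ with $0\le\beta\le1$. It may use the past, the horizon $n$ and the list $\mathbf a_1,\dots,\mathbf a_M$, but it is not told $c$. Write $\hat S_n$ for its wealth, starting from one unit. With infima over all strategies, define

$$V_n=\inf\ \max_{\mathbf x^n\text{ predicted by some }c}\ \frac{\prod_{t\le n}\max(x_{t1},x_{t2})}{\hat S_n(\mathbf x^n)},\qquad
W_n=\inf\ \max_{\mathbf x^n,\,c}\ \frac{S_n^*(\mathbf x^n\mid y^n(c))}{\hat S_n(\mathbf x^n)}.$$

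Ratios of wealths are unchanged when a vector is rescaled. We therefore represent an up step $\xi$ by $(1,e^{-\xi})$ and a down step $\eta$ by $(e^{\eta},1)$. Every daily return is then at most 1, and the numerator in $V_n$ equals 1. The numbers

$$p(\xi,\eta)=\frac{1-e^{\eta}}{1-e^{\eta-\xi}},\qquad q(\xi,\eta)=\frac{1-e^{-\xi}}{1-e^{\eta-\xi}}$$

satisfy

$$p(\xi,\eta)\,(1,e^{-\xi})+q(\xi,\eta)\,(e^{\eta},1)=(1,1).\tag{2}$$

Write $p,q$ for their values at $(u,-d)$. Since $0<p,q<1<p+q$, there are unique $\gamma,\tau\in(0,1)$ with

$$p=\tau^{1-\gamma},\qquad q=(1-\tau)^{1-\gamma}.\tag{3}$$

If $u=d$, then $\gamma=\log_2\bigl(2/(1+e^{-u})\bigr)$.

The steps generate an additive group $G\cong\mathbb Z^r$, and we call $r$ the *rank* of the market. "Independent" will mean linearly independent over $\mathbb Q$. For $g\in G$, let $\|g\|$ be the least value of $\sum|k_i|$ over integer representations $g=\sum k_i\xi_i$. The letter $C$ denotes positive constants, which may depend on the market and on other fixed data but never on $n$ or $T$. Coordinates in a basis of $G$ show that, for $T\ge1$,

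$$\#\{g:\|g\|\le T\}\le CT^r,\qquad \#\{g\in I:\|g\|\le T\}\le CT^{r-1},\tag{4}$$

uniformly over intervals $I$ of a fixed length.

A finite set of reals is *recurrent* if some combination of all its elements with positive integer coefficients is zero. The market is *recurrent* if its set of steps is. It is *Diophantine* if for each $\varepsilon>0$ there is a $C$ with

$$|g|\ge C^{-1}\|g\|^{-(r-1)-\varepsilon}\qquad\text{for all nonzero } g\in G.\tag{5}$$

It is *regular* if it is recurrent or Diophantine. Markets of rank 1 are recurrent, as are markets whose steps come in pairs $\pm\xi$. Almost every $(\xi_1,\dots,\xi_M)$ is Diophantine of rank $M$. Indeed, within a bounded box the inequality $|\sum k_i\xi_i|<|k|^{-(M-1)-\varepsilon}$ holds on a set of measure $O(|k|^{-M-\varepsilon})$, and the Borel–Cantelli lemma applies.

Our main results, Theorems 2 and 3, state that in a regular market

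$$V_n=n^{(r-1)\gamma+o(1)}\quad(r\ge3),\qquad W_n=n^{r+1+o(1)}\quad(r\ge1).$$

For example, if the ratios $a_{i1}/a_{i2}$ are $2^{\pm1},3^{\pm1},5^{\pm1}$, the two degrees are $2\log_2(5/3)\approx1.47$ and $4$. If they are $2^{\pm1},4^{\pm1},8^{\pm1}$, then $V_n$ is bounded by Theorem 1, and $W_n$ has degree 2.

Several tools are classical. Counting consistent hypotheses and adversarial bisection are as in Littlestone (1988). Theorem 3 uses the sum of Shtarkov (1987), applied to portfolios by Ordentlich and Cover (1998), and counts distinguishable parameters in the manner of Rissanen (1984). The additional difficulty here is that the market cannot choose freely where to test the level. It must move the price there by its own steps. In Theorem 2 it must also reveal nothing about the level on the way.

## 2. Upper bounds for ratio of wealths

We begin with a single trading day.

**Lemma 1.** (i) *The returns $f_+,f_-$ of any portfolio on the steps $u,-d$ satisfy $pf_++qf_-=1$. Consequently $f_+\le\tau^\gamma$ or $f_-\le(1-\tau)^\gamma$.*

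(ii) *If $A,B\in[0,1]$ and $pA+qB\le1$, some portfolio returns at least $A$ on every up step and at least $B$ on every down step. This applies to $A=s^\gamma$, $B=(1-s)^\gamma$ for $0\le s\le1$.*

*Proof.* (i) The identity follows from (2). By (3), $p\tau^\gamma+q(1-\tau)^\gamma=1$, which gives the alternative.

(ii) As the portfolio varies, $(f_+,f_-)$ covers the segment from $(e^{-u},1)$ to $(1,e^{-d})$. Choose $f_+=\max(A,e^{-u})$. Then either $f_-=1$ or $f_-=(1-pA)/q\ge B$. Smaller steps give returns at least as large. Finally, $ps^\gamma+q(1-s)^\gamma\le1$ by (3) and Hölder's inequality. ∎

**Theorem 1.** *In every market, $V_n\le Cn^{(r-1)\gamma}$ and $W_n\le Cn^{r+1}$.*

*Proof.* The points $g\in G$ with $\|g\|\le n$ cut the line into at most $Cn^r$ cells, which we take open on the left and closed on the right. Levels in the same cell give the same side information. Divide the initial wealth equally among the cells and apply (1) in each. This bounds $W_n$.

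For $V_n$, use $(1/2,1/2)$ on the first day. Then hold the previous day's better stock until the direction reverses for the first time. Through the day of that reversal, this loses a factor of at most $2e^{\max(u,d)}$. The reversal confines the level between two consecutive log-prices. By (4), at most $Cn^{r-1}$ cells then remain consistent with the past.

On each later day, let $s$ be the fraction of the consistent cells that predict an up step, and use the portfolio of Lemma 1(ii). The return is at least the $\gamma$th power of the fraction of cells that survive the day. At least one cell survives to the end, so the product of these returns is at least $(Cn^{r-1})^{-\gamma}$. ∎

## 3. Lower bounds for ratio of wealths

Throughout this section the market is regular. For $g\in G$, put $\sigma(g)=\|g\|$ if the market is recurrent, and $\sigma(g)=|g|$ otherwise. Sums and lists may contain repetitions. The first lemma provides many targets, each of which can be reached quickly.

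**Lemma 2.** *Let $\Lambda\subset G$ be a finite set of nonzero numbers of both signs, generating a subgroup $H$ of rank $r$. If the market is recurrent, suppose that $\Lambda$ is recurrent. Fix $\delta,\varepsilon>0$. For all large $T$ there are points $0=c_0<c_1<\dots<c_N=\delta$ with*

$$C^{-1}T^{r-1-\varepsilon}\le N\le CT^{r-1}\tag{6}$$

*and with the following property. For each $J_j=[c_{j-1},c_j)$ and each $z\in H$ with $\sigma(z)\le3T$, there is a $w\in H\cap J_j$ with $\sigma(w)\le T$ such that $w-z$ is a sum of at least $T$ and at most $CT$ elements of $\Lambda$.*

*Proof.* Suppose first that the market is recurrent. At least $T^r/C$ elements of $H$ have norm at most $T/2$, and they lie in $[-CT,CT]$. Some half-open interval of length $\delta$ contains at least $T^{r-1}/C$ of them. Subtracting the smallest gives that many points of $H\cap[0,\delta)$, including 0, of norm at most $T$. Take these as $c_0,\dots,c_{N-1}$, and let $w=c_{j-1}$. The upper bound on $N$ follows from (4).

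Since $\Lambda$ is recurrent, each vector in a basis of $H$, and its negative, is a sum of elements of $\Lambda$. Hence $w-z$ is a sum of at most $CT$ of them. Adding copies of the zero relation brings the number of terms up to at least $T$.

Now suppose that the market is not recurrent, so that (5) holds and $r\ge2$. We use a standard transference argument (see Cassels (1957)). Some two elements of $\Lambda$ of opposite sign are independent. Extend them to independent $\eta_1,\dots,\eta_r\in\Lambda$. Consider the lattice of points

$$\Bigl(k_1,\dots,k_{r-1},\ \sum_{i=1}^r k_i\eta_i\Bigr),\qquad k\in\mathbb Z^r,$$

whose determinant is $|\eta_r|$. Put $\varepsilon'=\varepsilon/r$ and $X=T^{1/(1+\varepsilon')}$. By (5), the box

$$\mathcal B=[-X,X]^{r-1}\times\bigl[-C^{-1}X^{-(r-1)-\varepsilon'},\ C^{-1}X^{-(r-1)-\varepsilon'}\bigr]$$

contains no nonzero lattice point when $C$ is large. Its successive minima are thus at least 1. By Minkowski's second theorem, their product is at most $2^r|\eta_r|/\operatorname{vol}\mathcal B\le CX^{\varepsilon'}$. So $CX^{\varepsilon'}\mathcal B$ contains $r$ linearly independent lattice vectors. Rounding coordinates with respect to these shows that, with a larger $C$, every translate of $CX^{\varepsilon'}\mathcal B$ meets the lattice. Thus for every $v\in\mathbb R^r$ there is a $k\in\mathbb Z^r$ with

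$$\max_i|k_i-v_i|\le C_1T,\qquad \Bigl|\sum_i(k_i-v_i)\eta_i\Bigr|\le C_1X^{-(r-1)},$$

where $C_1$ is a constant.

Divide $[0,\delta)$ into $N=\lfloor\delta X^{r-1}/(3C_1)\rfloor$ equal parts. The $\eta_i$ have both signs, so they satisfy a relation with positive real coefficients. Since $|z|\le3T$, we can choose all $v_i$ between $(C_1+1)T$ and $CT$ so that $z+\sum v_i\eta_i$ is the midpoint of $J_j$. Then $w=z+\sum k_i\eta_i$ has the required properties. ∎

A *loop* is a finite list of steps in which exactly three distinct steps occur, these being independent and not all of one sign. We shall use the following consequence of Kronecker's theorem: if $\xi>0>\eta$ are independent, the numbers $i\xi+j\eta$ with integers $i,j\ge1$ are dense in $\mathbb R$.

**Lemma 3.** *If $r\ge3$, the set $\Lambda$ in Lemma 2 can be chosen so that each of its elements is the sum of a loop and has absolute value less than $\rho/20$.*

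*Proof.* Let $\mathcal L$ be the set of all sums of loops that lie in $(-\rho/20,\rho/20)$. These sums are nonzero, and both signs occur by density. Let $\psi:G\to\mathbb R$ be additive and nonnegative on $\mathcal L$. We claim that

$$\psi(\xi)/\xi\ge\psi(\eta)/\eta\qquad\text{for all steps }\xi>0>\eta.\tag{7}$$

If $\xi/\eta$ is rational, equality holds. Otherwise choose a step $\zeta$ with $\xi,\eta,\zeta$ independent. There are infinitely many positive pairs $(i,j)$ with $\zeta+i\xi+j\eta\in\mathcal L$, and along them $j/i\to\xi/|\eta|$. Divide $\psi(\zeta+i\xi+j\eta)\ge0$ by $i$ and pass to the limit to obtain (7).

If $\psi$ vanishes on $\mathcal L$, then (7) applied to $\pm\psi$ gives $\psi(g)=\lambda g$ for some $\lambda$, and necessarily $\lambda=0$. Hence $\mathcal L$ has rank $r$. In a non-recurrent market, any finite subset of rank $r$ containing both signs will do.

Suppose the market is recurrent and $\psi\ge0$ on $\mathcal L$. By (7), there is a $\lambda$ with $\psi(\xi_i)\ge\lambda\xi_i$ for every step. The positive relation among the steps forces equality throughout. Since $\mathcal L$ has both signs, $\psi=0$.

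Thus $\mathcal L$, viewed in $\mathbb Z^r$, lies in no closed half-space through the origin. Some finite $\Lambda\subset\mathcal L$ therefore generates $\mathbb R^r$ as a convex cone. In particular $-\sum_{g\in\Lambda}g$ is a nonnegative combination of $\Lambda$, and the coefficients can be taken rational. So $\Lambda$ is recurrent and has rank $r$. ∎

Given $\delta>0$, call a day *safe* if it is an up step from a negative log-price or a down step from a log-price greater than $\delta$. Every level in $(0,\delta]$ predicts a safe day correctly.

**Lemma 4.** *Let $r\ge3$ and take $\Lambda$ from Lemma 3. There is a $\delta>0$ such that, in the notation of Lemma 2, the following holds for large $T$. Let $w\in H\cap[0,\delta)$ with $\sigma(w)\le T$, let $1\le j\le N$, and let $\xi\in\{u,-d\}$. Then some path of at most $CT$ days starts from $w$ with the step $\xi$ and ends at a point $w'\in H\cap J_j$ with $\sigma(w')\le T$. Each of its days either is safe, or starts from $w$ and moves in the direction of $\xi$.*

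*Proof.* Let $m$ be the index of $H$ in $G$. Choose independent steps $\xi_0,\eta_0,\zeta$ with $\xi_0>0>\eta_0$. To each of $u$, $-d$ and $\zeta$, adjoin positive numbers of copies of $\xi_0$ and $\eta_0$, and repeat the resulting list $m$ times. This gives lists $E_+,E_-$ and a loop $E_0$. By density we can arrange that their sums satisfy

$$e_+,\ e_-,\ -e_0\in H\cap(\rho/5,\rho/4).$$

Fix one loop for each element of $\Lambda$. Choose $\delta<\rho/10$ so small that, within any one of these loops or of $E_+,E_-,E_0$, distinct sums of sublists differ by more than $\delta$. The empty sublist is included.

(a) *Each fixed loop can be ordered so that all its days are safe, provided that it starts in $(\delta,\rho/2)$ and ends in $[0,\rho/2)$.*

Let its steps be $\eta_1,\eta_2,\eta_3$, where $\eta_1,\eta_2$ have the same sign. Take an unused up step whenever the log-price is negative, and an unused down step whenever it exceeds $\delta$. While steps remain, one of the required sign is available, since otherwise the endpoint would be negative or greater than $\rho$. So this rule can fail only by entering $[0,\delta]$ before the end.

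Apply the rule in two ways: using all copies of $\eta_1$ before any $\eta_2$, and the reverse. Suppose both fail. The two partial sums at failure differ by at most $\delta$, so they are equal. By independence, they contain each step equally often. Given the two orders, they must contain either no copies of $\eta_1,\eta_2$ or all of them. The point of failure then differs from the start or from the end by a nonzero multiple of $\eta_3$. This is impossible, because all three points lie in $[0,\rho/2)$.

(b) *Leaving $w$.* If $\xi=u$, order $E_+$ as follows. Begin with $u$. Then take an up step when the partial sum is at most 0, and a down step when it is positive. The required step is available because the total lies in $(0,\rho)$. Every nonzero partial sum exceeds $\delta$ in absolute value. Hence each day is safe or is an up step from $w$.

If $\xi=-d$, order $E_-$ in the same way, beginning with $-d$ and taking a down step at partial sum 0. In either case we arrive at $w+e_\pm$.

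(c) *Reaching $J_j$.* Apply Lemma 2 to $z=w+e_\pm+e_0$. We obtain $w'\in J_j$ and at most $CT$ fixed loops whose sums lead from $w+e_\pm$ to $w'-e_0$. Both of these points lie in $(\rho/5,\rho/4+\delta)$.

Use a loop with positive sum when below $w'-e_0$, one with negative sum when above it, and any remaining loop when at it. Each sum is smaller than $\rho/20$ in absolute value, so the log-prices between loops stay in $(\delta,\rho/2)$. Finish with $E_0$, which ends at $w'$. By (a), all these loops can be traversed safely. ∎

**Theorem 2.** *In a regular market of rank $r\ge3$,*

$$\lim_{n\to\infty}\frac{\ln V_n}{\ln n}=(r-1)\gamma.$$

*Proof.* By Theorem 1, only the lower bound is needed. Fix a strategy and $\varepsilon>0$, and put

$$\ell=\lceil\ln^2n\rceil,\qquad T=\lfloor n/\ell^3\rfloor.\tag{8}$$

Take $c_1,\dots,c_N$ as in Lemmas 2 and 4. We construct a market sequence while maintaining a real interval $(A,B]$, initially $(0,N]$. The invariant is that $c_i$ predicts the sequence for every integer $i\in(A,B]$. Begin at $w=0$ with the step $u$.

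While $B-A\ge1/\min(\tau,1-\tau)$, put $s=A+(1-\tau)(B-A)$ and $j=\lfloor s\rfloor+1$. Complete the step just taken to the path of Lemma 4, ending in $J_j$. This preserves the invariant. At the endpoint, $c_i$ predicts an up step exactly when $i>s$.

Now inspect the investor's next portfolio. If $f_+\le\tau^\gamma$, take the step $u$ and retain $(s,B]$. Otherwise take the step $-d$ and retain $(A,s]$. By Lemma 1(i), the return in either case is at most the $\gamma$th power of the fraction of the interval retained.

There are $O(\ln n)$ rounds, each of at most $CT$ days, so the procedure ends before day $n$ when $n$ is large. The final interval has length between 1 and $C$, and hence contains an integer $i$. Fill the remaining days with steps predicted by $c_i$. Since no daily return exceeds 1, the final wealth is at most $(C/N)^\gamma$. By (6),

$$V_n\ge C^{-1}T^{(r-1-\varepsilon)\gamma},$$

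and $\varepsilon$ is arbitrary. ∎

We next remove the assumption that the side information is always correct.

**Theorem 3.** *In a regular market of rank $r\ge1$,*

$$\lim_{n\to\infty}\frac{\ln W_n}{\ln n}=r+1.$$

*Proof.* Again only the lower bound is needed. Let $\ell$ and $T$ be as in (8).

(i) *Reduction to estimation.* Suppose that on each day the market *offers* a pair of steps $\xi>0>\eta$, determined by the past, and that one of the two occurs. Give the two outcomes the weights $p(\xi,\eta)$ and $q(\xi,\eta)$. Let $\pi(\mathbf x^n)$ be the product of the weights along a sequence. By (2), $\pi\hat S_n$ is a probability distribution on the $2^n$ possible sequences, for every strategy.

For $\theta=(c,\beta_1,\beta_2)$, let $P_\theta$ be this distribution for the strategy that uses $(\beta_y,1-\beta_y)$ when $y_t(c)=y$. For any finite set $\Theta$ of parameters and any estimator $\hat\theta(\mathbf x^n)$,

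$$W_n\ge\sum_{\mathbf x^n}\pi(\mathbf x^n)\max_cS_n^*(\mathbf x^n\mid y^n(c))\ge\sum_{\mathbf x^n}\max_{\theta\in\Theta}P_\theta(\mathbf x^n)\ge\sum_{\theta\in\Theta}P_\theta(\hat\theta=\theta).\tag{9}$$

(ii) *Drift towards the level.* Under any $P_\theta$, both outcomes of a day have conditional probability at least a constant $\omega>0$. Let $Y$ be that day's step. By (2), the portfolio $(1,0)$ gives $Ee^{-Y}=1$, and so $Ee^{-Y/2}<1$ by strict concavity. Likewise $(0,1)$ gives $Ee^{Y/2}<1$.

There are finitely many offers. Hence there are $\kappa\in(0,1/4)$ and $\lambda<1$ such that, when $\beta_1\ge1-\kappa$ and $\beta_2\le\kappa$,

$$Ee^{-Y/2}\le\lambda\ \text{ in state 1},\qquad Ee^{Y/2}\le\lambda\ \text{ in state 2}.\tag{10}$$

Put $\Phi_t=e^{|z_t-c|/2}$. A step can cross $c$ only from a bounded distance, so $E(\Phi_{t+1}\mid\mathbf x^t)\le\lambda\Phi_t+C$. Whatever the offers, it follows that

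$$E(\Phi_{t+k}\mid\mathbf x^t)\le\lambda^k\Phi_t+C\qquad(k\ge0).\tag{11}$$

(iii) *The parameters.* Apply Lemma 2 with $\Lambda$ the set of steps, $\delta=1$ and a fixed $\varepsilon>0$. A *shift* is a number $v=hu$, where $h$ is a multiple of $\ell^2$ in $[0,T/\ell]$. Let $\Theta$ consist of all $(v+c_i,\beta_1,\beta_2)$, where $v$ is a shift, $1\le i\le N$, and $\beta_1,\beta_2$ run over grids of spacing $\sqrt{\ell/T}$ in $[1-\kappa,1]$ and $[0,\kappa]$. Then

$$|\Theta|\ge C^{-1}\,\frac{T}{\ell^3}\,N\,\frac{T}{\ell}\ge n^{r+1-\varepsilon-o(1)}.\tag{12}$$

We shall choose the offers so that $\theta$ is recovered with probability $1-o(1)$, uniformly on $\Theta$. The offer is $(u,-d)$ unless stated otherwise.

Since $c=O(T/\ell)$, (11) gives $E\Phi_t\le C$ for $t\ge T$. By Markov's inequality, the event

$$|z_t-c|\le\ell\qquad\text{for all }T\le t\le n\tag{13}$$

has probability at least $1-Cne^{-\ell/2}=1-o(1)$. After $T$ days, estimate $v$ by the shift nearest to $z_T$. This is correct on (13). The procedure below uses this estimate, and we analyse it on histories where the estimate is correct.

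(iv) *Reaching a prescribed interval.* A *trial* aimed at $v+J_j$ starts from a log-price $z$ with

$$\sigma(z-v)\le3T,\qquad |z-v|\le\ell+1.\tag{14}$$

Lemma 2, applied to $z-v$, gives a list of $L$ steps, $T\le L\le CT$, leading from $z$ to a point $w\in v+J_j$ with $\sigma(w-v)\le T$. For the next $L$ days, offer the first unused up step and the first unused down step of the list. If one kind is exhausted, offer $u$ or $-d$ as a substitute. The trial succeeds if it ends at $w$.

We claim that its conditional probability of success is bounded below. By (11) and (14), there is a constant $D$ with the following property. For each fixed $K$ and all large $n$, the log-price after $L-K$ days is within $D$ of $w$ with probability at least $1/2$. Fix $K>D/\rho$.

If the listed up steps were exhausted by then, at least $K$ listed down steps would be unused. The log-price would then exceed $w$ by at least $K\rho>D$. The opposite case is symmetric. So, with probability at least $1/2$, no substitute has occurred and exactly $K$ listed steps remain. The last $K$ days use exactly these steps with probability at least $\omega^K$. This proves the claim.

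We also check that (13) implies (14) at the start of every trial, if trials are separated by at most one day. Only the condition on $\|z-v\|$ in the recurrent case needs proof. For the first trial, $\|z_T-v\|\le2T$. If a trial ends at $z'$, then $z'-w$ is the sum of the substitutes that occurred and the negatives of the unused steps. All these terms have the same sign. Hence $\|z'-w\|\le|z'-w|/\rho=O(\ell)$, and the next trial starts with $\|z-v\|\le T+O(\ell)$.

(v) *Recovering the level.* If $c=v+c_i$, the state throughout $v+J_j$ is 1 when $j\le i$ and 2 otherwise. On the offer $(u,-d)$, the probability of an up step in state $y$ is $\varphi(\beta_y)$, where

$$\varphi(\beta)=p\bigl(\beta+(1-\beta)e^{-u}\bigr).$$

To test whether $j\le i$, repeat trials until one succeeds, and record the outcome of the next day. Collect $\ell$ such outcomes and compare the frequency of up steps with $\varphi(1/2)$. By Hoeffding's inequality, the probability of error is at most $e^{-\ell/C}$. Bisection finds $i$ with $O(\ln n)$ tests.

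Abandon the procedure if (14) fails or if $\ell$ successive trials fail. By (iv) and a union bound, the probability of abandonment or of any wrong test is $o(1)$. The number of days used is $O(T\ell^2\ln n)=o(n)$.

(vi) *Recovering the portfolios.* At least $n/2$ days remain. Once $c$ is known, so are their states. For $t\ge T$, iterating (10) shows that $z_t,\dots,z_{t+\ell}$ all give the same state with probability at most $2\lambda^\ell E\Phi_t\le C\lambda^\ell$. Hence, with probability $1-o(1)$, each state occurs on at least $T$ of the remaining days.

Use the frequency of up steps on the first $T$ such days of state $y$ to estimate $\varphi(\beta_y)$. By Hoeffding's inequality, rounding to the grid recovers $\beta_y$ except with probability at most $2e^{-\ell/C}$.

Thus (9) gives $W_n\ge(1-o(1))|\Theta|$. The theorem follows from (12), since $\varepsilon$ is arbitrary. ∎

## 4. Exceptional markets

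With only two vectors, a predicted path is an orbit of a rotation, and the market cannot steer it. The ratio $V_n$ is then governed by a continued fraction. The link between continued fractions and search trees generated by rotations is known from Devroye and Goudjil (1998).

**Theorem 4.** *Let $M=2$ and let $u/d=[k_1;k_2,k_3,\dots]$ be irrational, with the stocks labelled so that $u>d$. Put $t_0=t_1=1$ and $t_{i+1}=k_it_i+t_{i-1}$. Let $\nu$ be the largest index with $t_\nu\le n$. Let $\Pi_\nu$ be the sum of the entries of the product of the first $\nu$ factors of $P^{k_1}Q^{k_2}P^{k_3}\cdots$, where*

$$P=\begin{pmatrix}1&0\\p&q\end{pmatrix},\qquad Q=\begin{pmatrix}p&q\\0&1\end{pmatrix}.$$

*Then $C^{-1}\Pi_\nu\le V_n\le C\Pi_\nu$ and $C^{-1}\nu\le\ln\Pi_\nu\le C\nu$.*

*Proof.* Starting from $(u_0,d_0)=(u,d)$, obtain $(u_{j+1},d_{j+1})$ by subtracting the smaller entry from the larger. The subtractions come in alternating runs of lengths $k_1,k_2,\dots$.

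For each $j$ there are two words in the steps, not depending on $c$, with the following property. A path predicted by $c$ that starts in $[c-d_j,c)$ begins with the first word, whose sum is $u_j$. One that starts in $[c,c+u_j)$ begins with the second, whose sum is $-d_j$. This is clear for $j=0$. If $u_j>d_j$, the first word leads into $[c,c+u_j)$, so we append the second word to it and leave the second unchanged. The other case is symmetric. In run $i$, the unchanged word has length $t_i$.

Consider a day that starts from log-price $z$. Say that it produces position $\mathsf U_j$ if it is up and the levels consistent with the history then form $(z,z+d_j]$. Say that it produces $\mathsf D_j$ if it is down and they form $(z-u_j,z]$. The first reversal produces $\mathsf U_0$ or $\mathsf D_0$, at a bounded cost to the investor as in Theorem 1. The market can produce either one on day 2.

Suppose $u_j>d_j$. Then $\mathsf U_j$ is the same as $\mathsf U_{j+1}$. In $\mathsf D_j$, all consistent levels prescribe the second word, and the investor loses nothing on its remaining days. That word ends at $z-d_j$. An up step there produces $\mathsf U_{j+1}$, and a down step produces $\mathsf D_{j+1}$. The case $d_j>u_j$ is symmetric.

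Stop this game after a given number of runs. Let $(U,D)$ be the minimax ratios for the rest of the game from $\mathsf U_{j+1}$ and $\mathsf D_{j+1}$. At the end they are $(1,1)$. By Lemma 1, the ratio just before the undecided day is exactly $pU+qD$, provided that this is at least $\max(U,D)$. By (2), that proviso is equivalent to

$$e^{-d}\le D/U\le e^u.\tag{15}$$

Going back one subtraction then multiplies the column $(U,D)$ by $P$ or by $Q$. The matrix $P$ moves $D/U$ towards its fixed point $e^u$, and $Q$ moves $U/D$ towards $e^d$. So (15) always holds, and neither coordinate ever decreases. The game with $i$ runs therefore has initial ratios whose sum is $\Pi_i$.

An undecided day in run $i$ comes $t_i$ days after the previous one. Thus no run after the $\nu$th contributes by day $n$. On the other hand, the first $i$ runs can be completed by day

$$2+\sum_{j\le i}k_jt_j=t_i+t_{i+1}\le t_{i+2}.$$

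Hence $\Pi_{\nu-2}/2\le V_n\le C\Pi_\nu$ for large $n$. All powers of $P$ and $Q$ have bounded entries, so $\Pi_\nu\le C\Pi_{\nu-2}$ and $\ln\Pi_\nu\le C\nu$.

Finally, by (2) and (15), multiplication by $Q$ leaves $U\ge D$. The first $P$ applied after it increases $D$ by

$$pU-(1-q)D\ge\tfrac12(p+q-1)(U+D).$$

The same holds with the roles reversed, and at the initial column $(1,1)$. Each run therefore multiplies $U+D$ by at least $(1+p+q)/2>1$. ∎

The following remarks concern the hypotheses of Theorems 2 and 3.

**Remark 1.** For $i\ge2$, the number $t_i$ is the sum of the numerator and the denominator of a convergent of $u/d$. For almost every $u/d$, the quantity $i^{-1}\ln t_i$ has a finite positive limit (see Khinchin (1964)). In that case $V_n$ eventually lies between two positive powers of $n$.

For $u/d=e=[2;1,2,1,1,4,1,1,6,\dots]$, the partial quotients are $O(i)$, so the market is Diophantine of rank 2. Here $\ln t_i$ has order $i\ln i$, so $\ln V_n$ has order $\ln n/\ln\ln n$. The degree is 0 rather than $\gamma$. Thus Theorem 2 does not extend to $r=2$.

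**Remark 2.** For each $M\ge3$ there is a residual set of markets of rank $M$ in which

$$\liminf_{n\to\infty}\frac{\ln V_n}{\ln n}=0,\qquad\liminf_{n\to\infty}\frac{\ln W_n}{\ln n}\le3.$$

Thus regularity cannot be omitted from Theorem 2 or from Theorem 3.

*Proof.* Fix a market with steps $\xi_i^0\in m^{-1}\mathbb Z$, where $m$ is a positive integer. For large $n$, consider the open box of markets with $0<\xi_i-\xi_i^0<1/(mn)$. In this box, $z_t=z_t^0+\epsilon_t$ for $t\le n$, where $z_t^0\in m^{-1}\mathbb Z$ and $\epsilon_t\in[0,1/m)$ increases with $t$. Along any sequence, the condition $z_t<c$ therefore takes the form

$$z_t^0<c^0,\quad\text{or}\quad z_t^0=c^0\ \text{ and }\ t<t^0,$$

for some $c^0\in m^{-1}\mathbb Z$ and some integer $t^0$. Only $O(n^2)$ pairs $(c^0,t^0)$ are needed, and each defines side information computable from the past. By (1), $W_n\le Cn^3$.

On a predicted sequence, $z_t^0$ takes a bounded number of values after the first reversal. At each value, the direction of the next step changes at most once over time. After the reversal, let the investor hold the stock that won on the last visit to the current value, and either stock on a first visit. The number of mistakes is bounded, so $V_n\le C$.

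Both constants depend only on $\xi^0$ and $m$. Hence, for each $k$, the markets satisfying $V_n\le n^{1/k}$ and $W_n\le n^{3+1/k}$ for some $n\ge k$ contain a dense open set. Intersect these sets over $k$, and with the residual set of markets of rank $M$. ∎

**Further Comments.** (i) By (3), $\gamma\to1$ as $u,d\to\infty$. Theorems 1 and 2 show that, for $M\ge3$, the supremum of the degree of $V_n$ over markets with $M$ vectors is exactly $M-1$. In Tan's bounds, where the side information is given, the corresponding degree is $\alpha_1+\alpha_2$.

(ii) The strategies of Theorem 1 satisfy their bounds at every time up to the horizon. Dividing the wealth among the horizons $2^j$ in proportion to $j^{-2}$ removes the need to know $n$. The cost is a factor $O(\ln^2n)$, which does not affect the degrees.

(iii) We have not determined the degree of $V_n$ when $r=2$ and $M\ge3$, nor either degree in a general non-regular market.
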